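# SETTLING TIMES OF ALMOST OPTIMAL ADAPTIVE CONTROLS FOR DISCRETE TIME MARKOV PROCESSES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Duncan, Pasik-Duncan and Stettner constructed an adaptive control for a Markov process that is fixed after a finite time and is almost optimal with probability close to 1. Under their assumptions this probability is raised to 1. The final stationary control is slightly randomized, and the time $\sigma$ of the last change of control is not a stopping time. Under an additional minorization condition, and for smooth models that require adaptation, the attainable tails of $\sigma$ are determined. For regularly decreasing $(p_t)$, probability 1 is compatible with a uniform bound $P\{\sigma>t\}\le Ce^{-tp_t}$ if and only if $\sum\sqrt{p_t}/t<\infty$. If instead $P\{\sigma>t\}\le e^{-t/n}$ is required for $t\ge n$, the least probability of failure is doubly exponentially small in $\sqrt n$. For smooth identifiable models with positive densities on a compact space, the exact constant is found for all but countably many accuracy levels.

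## 0. Introduction

Let $(x_t)$ be a controlled Markov process on a locally compact separable metric space $E$, with a given initial state and transition operator $P^{\alpha,v_t}(x_t,\cdot)$ at time $t$. The unknown parameter $\alpha$ and the controls $v_t$ belong to compact metric spaces $\mathbb A$ and $U$. For a continuous $c:E\times U\to[0,1]$ the cost is
$$J=\limsup_{n\to\infty}\frac1n\sum_{t<n}c(x_t,v_t).$$
Let $\lambda(\alpha)$ be the optimal value when $\alpha$ is known, and fix $\varepsilon\in(0,1)$.

A *control function* is a Borel stochastic kernel $u(dv\mid x)$ from $E$ to $U$. A *strategy* has at its disposal a Borel family $(u_\kappa)$ of control functions, indexed by a standard Borel space. At time $t$ it selects an index $\kappa_t$ from the past, possibly at random, and draws $v_t$ from $u_{\kappa_t}(\cdot\mid x_t)$. Its *settling time* and *failure probability* are
$$\sigma=\inf\{t:\kappa_s=\kappa_t\text{ for all }s\ge t\},\qquad 
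\delta=\sup_{\alpha}P^\alpha\{\sigma=\infty\text{ or }J>\lambda(\alpha)+\varepsilon\}.$$
Let $\delta_n$ be the infimum of $\delta$ over the strategies that satisfy
$$\sup_\alpha P^\alpha\{\sigma>t\}\le e^{-t/n}\quad\text{for all }t\ge n. \tag{1}$$
These include all strategies that stop adapting at time $n$.

The main result of [8, Theorem 7] is that, under assumptions (A1)–(A4) recalled below, a test period of order $n$ followed by a fixed control gives $\delta\le e^{-np}$ for some $p>0$. Sharper results are now available for finite processes, with fixed confidence [1, 16] or a fixed budget [13], and for general bandit models [5]. In all of them the answer is final once it is given. Such procedures cannot fail with less than exponentially small probability in the smooth models considered here (Theorem 3(iii)). Almost self-optimizing strategies [7], on the other hand, keep re-estimating the parameter and reselecting the control.

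In this paper the controller keeps watching the process and may revoke its choice. The results are as follows.

- Under (A1)–(A4), there is for each large $n$ a strategy with $\delta=0$ and $P^\alpha\{\sigma>n\}\le e^{-np}$. Moreover $\delta_n\le\exp(-n^L)$ for every $L$ and large $n$ (Theorem 1).
- Add a minorization (A5) and a condition (A6) of smoothness and nontriviality. For regularly decreasing $(p_t)$, a single strategy can have $\delta=0$ and a uniform tail $Ce^{-tp_t}$ if and only if $\sum\sqrt{p_t}/t<\infty$. Thus $\exp(-t/\log^at)$ is attainable exactly when $a>2$. Also, $\log\log(1/\delta_n)$ is of exact order $\sqrt n$ (Theorems 2 and 3).
- For smooth identifiable models with positive densities on a compact space, $\log\log(1/\delta_n)\sim D(\varepsilon)\sqrt{n/2}$. Here $D(\varepsilon)$ is a distance in the Fisher metric, assumed finite, positive and continuous at $\varepsilon$ (Theorem 4).

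Unlike in [8], the final control is randomized in general. Section 4 shows that this cannot always be avoided, but that it can be avoided in the Gaussian model of [8].

Several ideas come from earlier work. Randomization for the sake of identification is used in [2, 7], and switching with hysteresis in [14]. Decisions that are revised finitely often are studied in [3, 6], and the last error of an estimator in [12]. The obstruction to exponential tails was suggested by the theorem of [15] that Bernoulli factories with exponential tails simulate only analytic functions. I know of no earlier form of the series criterion or of the asymptotics of $\delta_n$.

Section 1 contains the large deviation estimates, Section 2 the strategy, and Section 3 the lower bounds. Section 4 treats the two models of [8], and Section 5 gives the exact constant.

The following notation is used:

- $\mathcal A_c$ is the set of continuous maps $E\to U$, regarded as control functions;
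- $P^{\alpha,u}$ is the transition operator under $u$, and $P_x^{\alpha,u}$ is the law of the process started at $x$;
- $J(\alpha,u)=\iint c(x,v)\,u(dv\mid x)\,\pi^u_\alpha(dx)$ when $P^{\alpha,u}$ has a unique invariant probability measure $\pi_\alpha^u$;
- $\mathcal F_t$ is the history up to and including the choice of $\kappa_t$;
- $C$ and $\gamma$ are positive constants that may change from line to line and never depend on $\alpha$ or on time.

## 1. Uniform large deviations of time averages

The first three assumptions are those of [8]. Conditions (A1) and (A2) are in force throughout.

**(A1)** For bounded continuous $f$, the map $(\alpha,v,x)\mapsto P^{\alpha,v}f(x)$ is continuous.

**(A2)** There is a continuous $\psi:\mathbb A\times E\to[1,\infty)$ such that $\sup_{\alpha,v}P^{\alpha,v}\psi(\alpha,\cdot)$ is bounded on compact sets, and each set
$$K_R=\Big\{x:\inf_{\alpha,v}\frac{\psi(\alpha,x)}{P^{\alpha,v}\psi(\alpha,\cdot)(x)}\le R\Big\}$$
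is compact.

**(A3)** For $u\in\mathcal A_c$ the invariant measure $\pi_\alpha^u$ exists, is unique, and is weakly continuous in $\alpha$.

Write $\psi$ for $\psi(\alpha,\cdot)$ and put $V=\sqrt\psi$. Note that $\{\psi\le R\}\subset K_R$. Considering separately $K_4$ and its complement gives $b\ge1$ such that
$$P^{\alpha,v}\psi\le\psi/4+b^2,\qquad P^{\alpha,v}V\le V/2+b,\qquad E^\alpha\psi(x_t)\le\psi(x_0)+2b^2, \tag{2}$$
the last inequality holding under every strategy.

The next lemma is a variant of the known concentration inequalities for Markov chains (cf. [4, 10]). It needs only an approximate solution of the Poisson equation.

**LEMMA 1.** *Let $P=P^{\alpha,u}$, $|g|\le1$ and $a\ge0$. Suppose that $g+Ph-h\le a$ for a Borel function $h$ with $|h|\le KV$, $K\ge1$. Then for $0<y\le1$,*
$$P_x^{\alpha,u}\Big\{\frac1n\sum_{t<n}g(x_t)\ge a+y\Big\}\le C\psi(x)e^{-\gamma ny^2},$$
*where $C$ and $\gamma$ depend only on $K$ and $b$.*

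*Proof.* We may assume $a\le1$. Replace $g$ by $g-a$, so that $|g|\le2$ and $Ph\le h-g$. Put $M=8K^2$ and $\Psi=1+sh+Ms^2\psi$, where $0<s\le1/4$. Since $|sh|\le\frac12+\frac12K^2s^2\psi$, we have $\frac12\le\Psi\le C\psi$.

Now $e^{sg}(1-sg)\le1$, $|e^{sg}-1|\le4s$ and $e^{sg}\le2$. Hence (2) gives
$$e^{sg}P\Psi\le1+sh+4Ks^2V+Ms^2(\psi/2+2b^2)\le\Psi+2Mb^2s^2\le e^{4Mb^2s^2}\Psi .$$
Therefore $E_x\exp(s\sum_{t<n}g(x_t))\le2\Psi(x)e^{4Mb^2s^2n}$. Apply Chebyshev's inequality with $s=y/(8Mb^2)$. ∎

**LEMMA 2.** *Assume (A3). For $u\in\mathcal A_c$ let $g_m^\alpha(x)=m^{-1}E_x^{\alpha,u}\sum_{t<m}c(x_t,v_t)$. Then*
$$\eta_m:=\sup_{\alpha,x}\frac{|g_m^\alpha(x)-J(\alpha,u)|}{V(x)}\to0 .$$

*Proof.* Otherwise the quotient stays bounded away from zero along a subsequence of points $(\alpha_m,z_m)$ with $\alpha_m\to\alpha$. The numerator is at most 1, so $\psi(\alpha_m,z_m)$ is bounded. By (2) the measures $m^{-1}\sum_{t<m}(P^{\alpha_m,u})^t(z_m,\cdot)$ are tight. By (A1) each of their limit points is invariant for $P^{\alpha,u}$, and so equals $\pi_\alpha^u$. Thus $g_m^{\alpha_m}(z_m)\to J(\alpha,u)$. By (A3) also $J(\alpha_m,u)\to J(\alpha,u)$, a contradiction. ∎

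Suppose that one control function is used at all times. An *observable* is a bounded Borel function $Y$ of the states, controls and auxiliary random numbers at times $0,\dots,m$. Let $Y_t$ be its shift by $t$, let $\bar Y_n$ be the average of $Y_t$ over $0\le t<n-m$, and put $g_Y(x)=E_xY$. (For $n\le m$, empty averages are 0.) Along each residue class modulo $m+1$ the variables $Y_t-g_Y(x_t)$ are martingale differences. The Azuma–Hoeffding inequality therefore gives, for $0<y\le1$,
$$P_x^{\alpha,u}\Big\{\Big|\bar Y_n-\frac1{n-m}\sum_{t<n-m}g_Y(x_t)\Big|\ge y\Big\}\le Ce^{-\gamma ny^2}. \tag{3}$$

Sharp rates are obtained under one more assumption.

**(A5)** For each compact $K\subset E$ there is a nonzero measure $\nu_K$ such that $P^{\alpha,v}(x,\cdot)\ge\nu_K$ for all $x\in K$, $\alpha$ and $v$.

**LEMMA 3.** *Under (A5), $\pi_\alpha^u$ exists and is unique for every control function $u$, and $\pi_\alpha^u(V)\le2b$. For every observable $Y$ and $0<y\le1$,*
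$$P_x^{\alpha,u}\{|\bar Y_n-\pi_\alpha^u(g_Y)|\ge y\}\le C\psi(x)e^{-\gamma ny^2}.$$
*The constants do not depend on $u$, and depend on $Y$ only through $m$ and $\sup|Y|$. In particular, $J=J(\alpha,u)$ almost surely under $P_x^{\alpha,u}$.*

*Proof.* Harris' theorem in the form of [11] states the following. If $PV\le V/2+b$ and $P(x,\cdot)\ge\nu\neq0$ on $\{V\le5b\}$, then $P$ has a unique invariant probability measure $\pi$, and $|P^tg-\pi(g)|\le Ce^{-\gamma t}V$ for $|g|\le1$. The constants depend only on $b$ and $\nu(E)$.

The theorem applies to $P^{\alpha,u}$ by (2) and (A5), and (2) gives $\pi(V)\le2b$. Hence $h=\sum_t(P^tg_Y-\pi(g_Y))$ solves the Poisson equation, with $|h|\le CV$. After scaling, apply Lemma 1 to $\pm(g_Y-\pi(g_Y))$ with $a=0$, and use (3). The last assertion follows from the Borel–Cantelli lemma. ∎

A control function is called *$\varepsilon$-optimal at $\alpha$* if it gives $J\le\lambda(\alpha)+\varepsilon$ almost surely from every state. Freezing the index at time $t$ does not alter the trajectory on $\{\sigma\le t\}$. So, by the Markov property, a strategy succeeds almost surely on the event that it settles at an $\varepsilon$-optimal function. Under (A5) it fails almost surely on the event that it settles at any other function.

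## 2. Adaptive control with observation of cost

In this section (A3) is assumed, together with the following part of the fourth assumption of [8].

**(A4)** For every $\varepsilon'>0$ there are $u_1,\dots,u_r\in\mathcal A_c$ such that $\min_kJ(\alpha,u_k)\le\lambda(\alpha)+\varepsilon'$ for all $\alpha$.

Fix such a family for $\varepsilon'=\varepsilon/3$ and write $J_k=J(\alpha,u_k)$. Let $g_{k,m}$ be the function of Lemma 2 for $u_k$, and let $\eta_m$ now denote the largest of the $r$ corresponding suprema.

For $0<\zeta<1$ define a control function $w_k$ as follows. At each time an independent label $\iota$ is drawn, equal to $j$ with probability
$$\zeta_{kj}=(1-\zeta)1_{\{j=k\}}+\zeta/r,$$
and the control $u_\iota(x)$ is applied.

**LEMMA 4.** *If $\zeta$ is small enough, then $J\le J_k+\varepsilon/4$ almost surely under $P_x^{\alpha,w_k}$, for all $\alpha$, $x$ and $k$.*

*Proof.* Put $c_k(x)=c(x,u_k(x))$ and $h_0=\sum_{t<m}(1-\frac{t+1}m)(P^{\alpha,u_k})^tc_k$. Then $0\le h_0\le m$ and $c_k+P^{\alpha,u_k}h_0-h_0=g_{k,m}\le J_k+\eta_mV$. Let $\bar c(x)=\int c(x,v)w_k(dv\mid x)$ and $h=h_0+2\eta_mV$. By (2),
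$$\bar c-J_k+P^{\alpha,w_k}h-h\le2b\eta_m+\zeta(1+m).$$
Choose $m$, and then $\zeta$, so that the right side is at most $\varepsilon/4$. Now use Lemma 1, (3) and the Borel–Cantelli lemma. ∎

Fix this $\zeta$. For $z\in\mathbb R^r$ put $\Theta_k(z)=\varepsilon/4-(z_k-\min_jz_j)$. Given vectors $z^k(\alpha)$ within $\varepsilon/24$ of $(J_1,\dots,J_r)$ in the maximum norm, define the *margins* $\theta_k(\alpha)=\Theta_k(z^k(\alpha))$. A positive margin implies $J_k<\min_jJ_j+\varepsilon/3$. Hence
$$\max_k\theta_k(\alpha)\ge\varepsilon/6,\qquad \theta_k(\alpha)>0\ \Rightarrow\ w_k\text{ is $\varepsilon$-optimal at }\alpha. \tag{4}$$
The point of the next lemma is that the margin of $w_k$ can be estimated without leaving $w_k$.

**LEMMA 5.** (i) *Take $z^k(\alpha)=(J_1,\dots,J_r)$. For each $y\in(0,1]$ there are estimators $\hat\theta_n$, computed from the costs and labels of $n$ steps, such that*
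$$P_x^{\alpha,w_k}\{|\hat\theta_n-\theta_k(\alpha)|\ge y\}\le C\psi(x)e^{-\gamma n},$$
*with constants depending on $y$.*

(ii) *Under (A5) the vectors $z^k(\alpha)$ can be chosen so that the bound is $C\psi(x)e^{-\gamma ny^2}$, with constants independent of $y\in(0,1]$.*

*Proof.* Consider the observables
$$Y^j=\frac1m\sum_{i<m}c(x_i,v_i)\ \prod_{i<m}\frac{1_{\{\iota_i=j\}}}{\zeta_{kj}},$$
and put $\hat\theta_n=\Theta_k(\bar Y^1_n,\dots,\bar Y^r_n)$. Under $w_k$ we have $g_{Y^j}=g_{j,m}$.

For (i), the functions $\pm(g_{j,m}-J_j)$ satisfy the hypothesis of Lemma 1 with $h=2\eta_mV$ and $a=2b\eta_m$. Take $m$ with $2b\eta_m\le y/6$ and use (3).

For (ii), fix $m$ with $2b\eta_m\le\varepsilon/48$ and put $z_j^k(\alpha)=\pi_\alpha^{w_k}(g_{j,m})$. This is within $\varepsilon/48$ of $J_j$, and Lemma 3 applies. ∎

**The strategy.** Choose times $0=t_0<t_1<\cdots$ and tolerances $y_j>0$ with $\sum_{j\ge1} y_j\le\varepsilon/12$. Define a decreasing barrier
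$$B_j=y_j+2\sum_{i>j}y_i .$$
Stage $j$ is the interval $[t_{j-1},t_j)$. It is of one of two kinds.

- In a *search*, each $w_k$ is used for an equal part of the stage (up to rounding) and its margin is estimated. The function with the largest estimate is retained, and $Z_j$ is that estimate.
- In a *hold*, the retained function is used throughout, and $Z_j$ is the estimate of its margin from this stage.

There is an *alarm* at stage $j$ if $Z_j\le B_j$. The first stage and every stage that follows an alarm are searches. All other stages are holds. In a version with $L$ stages the sums stop at $L$, and the function retained at time $t_L$ is used forever.

Call stage $j$ *accurate* if all its estimates err by less than $y_j$. Let $e_j$ be the supremum over $\alpha$ of the probability that it is not accurate. By Lemma 5, the Markov property and (2),
$$e_j\le Ce^{-\gamma(t_j-t_{j-1})}, \tag{5}$$
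with constants depending on $y_j$. Under (A5),
$$e_j\le Ce^{-\gamma(t_j-t_{j-1})y_j^2}, \tag{6}$$
with constants that do not.

**LEMMA 6.** *For every $\alpha$,*
$$P^\alpha\{\sigma>t_1\}\le\sum_{i\ge1}e_i,\qquad P^\alpha\{\sigma>t_{j+1}\}\le\sum_{i\ge j}e_i .$$
*With infinitely many stages, $\sum e_i<\infty$ implies $\delta=0$. With $L$ stages, $\delta\le e_{L-1}+e_L$.*

*Proof.* An accurate search gives no alarm, since by (4) $Z_j>\varepsilon/6-y_j\ge B_j$. Suppose stages $j$ and $j+1$ are accurate and the latter is a hold. Then
$$Z_{j+1}>Z_j-y_j-y_{j+1}>B_j-y_j-y_{j+1}=B_{j+1}.$$
So the second of two consecutive accurate stages never gives an alarm. This proves the bounds on $\sigma$.

After an accurate stage without an alarm, the retained function has margin greater than $B_j-y_j\ge0$, and is $\varepsilon$-optimal by (4). This gives the bound for $L$ stages. With the Borel–Cantelli lemma it also gives $\delta=0$. ∎

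**THEOREM 1.** *Assume (A1)–(A4).*

(i) *There are $p>0$ and $N$ such that for each $n\ge N$ some strategy has $\delta=0$ and $\sup_\alpha P^\alpha\{\sigma>n\}\le e^{-np}$.*

(ii) *For every $L$, $\delta_n\le\exp(-n^L)$ for all large $n$.*

*Proof.* (i) Take $y_j=2^{-j}\varepsilon/12$ and $t_1=n$. By (5), the later stages can be made so long that $e_j\le2^{-j}e^{-n}$ for $j\ge2$. Then $\sum e_j\le Ce^{-\gamma n}$, and Lemma 6 applies.

(ii) Use $L'$ stages, with $y_j=\varepsilon/(12L')$ and $t_j=\lfloor n^{j/3}\rfloor$. Then $e_j\le Ce^{-\gamma t_j}$ and $t_2\le n$. For $t_{j+1}\le t<t_{j+2}$ we have $t/n\le n^{(j-1)/3}$, so Lemma 6 gives (1) for large $n$. It also gives $\delta\le C\exp(-\gamma n^{(L'-1)/3})$, and $L'$ is arbitrary. ∎

A positive sequence $(p_t)$ is called *regular* if, for large $t$, $p_t$ is nonincreasing and $\sqrt t\,p_t$ is nondecreasing.

**THEOREM 2.** *Assume (A1)–(A5).*

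(i) *If $(p_t)$ is regular and $\sum\sqrt{p_t}/t<\infty$, then some strategy has $\delta=0$ and*
$$\sup_\alpha P^\alpha\{\sigma>t\}\le Ce^{-tp_t}\quad\text{for all }t. \tag{7}$$

(ii) *For large $n$, $\delta_n\le\exp(-e^{\gamma\sqrt n})$.*

*Proof.* (i) Take $t_j=2^{j+j_0}$ and $y_j=A\sqrt{p_{t_j}}$. By (6), $A$ can be chosen so that $e_j\le C\exp(-4t_jp_{t_j})$. By Cauchy's condensation test, $\sum y_j\le\varepsilon/12$ for large $j_0$. The numbers $t_jp_{t_j}$ grow at least geometrically. Hence, for $t_{j+1}\le t<t_{j+2}$,
$$P^\alpha\{\sigma>t\}\le\sum_{i\ge j}e_i\le C\exp(-4t_jp_{t_j})\le Ce^{-tp_t}.$$
Lemma 6 also gives $\delta=0$.

(ii) Take $t_j=2^{j-1}\lfloor n/2\rfloor$, $y_j=A/\sqrt n$ and $L=\lfloor\varepsilon\sqrt n/(12A)\rfloor$ stages. By (6), $e_j\le C\exp(-\gamma A^22^j)$. Fix $A$ so that $\sum_{i\ge j}e_i\le\exp(-2^j)$ for all $j$. Since $t_2\le n$ and $t_{j+2}\le2^jn$, Lemma 6 gives (1) and $\delta\le\exp(-2^{L-1})$. ∎

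## 3. Lower bounds

The bounds of this section hold for all strategies, including those that observe the state and know the model. One further assumption is needed.

**(A6)** There are a path $(\alpha(s),\,0\le s\le1)$ in $\mathbb A$ and $H>0$ such that, for all $s,s',x,v$, the following density exists and satisfies
$$\int\Big(\frac{dP^{\alpha(s),v}(x,\cdot)}{dP^{\alpha(s'),v}(x,\cdot)}\Big)^2dP^{\alpha(s'),v}(x,\cdot)\le e^{H(s-s')^2}. \tag{8}$$
Moreover, the path contains $q<\infty$ points such that no control function is $\varepsilon$-optimal at all of them.

The idea is to move the parameter along the path so slowly that a strategy which settles quickly cannot afford to react.

**LEMMA 7.** *Assume (A5) and (A6), and let $T_i=2^iT_0$. Suppose that for $t\ge T_0$ the sequence $p_t$ is nonincreasing, $\sqrt t\,p_t$ is nondecreasing, and $P^{\alpha(s)}\{\sigma>t\}\le C_0e^{-tp_t}$ for all $s$. If*
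$$\sum_{i\ge1}\sqrt{C_0}\,\exp(-T_ip_{T_i}/8)\le\frac1{2q}\qquad\text{and}\qquad\sum_{i=1}^N\sqrt{p_{T_i}}\ge\sqrt{500H},$$
*then $\delta\ge(2q)^{-2}e^{-HT_N}$.*

*Proof.* One of the $q$ points, say $\alpha(s^*)$, is such that the event
$$G=\{u_{\kappa_{T_0}}\text{ is not $\varepsilon$-optimal at }\alpha(s^*)\}$$
has $P^{\alpha(0)}(G)\ge1/q$. This event is measurable, because $J(\alpha,u_\kappa)$ is a limit of Borel functions of $\kappa$. Put
$$s_i=\min\Big\{s^*,\ (500H)^{-1/2}\sum_{l=1}^i\sqrt{p_{T_l}}\Big\},$$
so that $s_0=0$ and $s_i=s^*$ for $i\ge N$.

Let $Q$ be the law of the process under the given strategy when the transitions at times $T_{i-1}\le t<T_i$ are governed by $\alpha(s_i)$, with $T_{-1}=0$. Then $Q(G)\ge1/q$.

For $l\le i$ we have $\sqrt{p_{T_l}}\le2^{(i-l)/4}\sqrt{p_{T_i}}$, and therefore
$$s_i-s_l\le6(500H)^{-1/2}\,2^{(i-l)/4}\sqrt{p_{T_i}}.$$
By (8) and successive conditioning, the logarithm of the second moment of $dQ/dP^{\alpha(s_i)}$ on $\mathcal F_{T_i}$ is at most
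$$H\sum_{l=0}^iT_l(s_i-s_l)^2\le\frac{36}{500}\,T_ip_{T_i}\sum_{d\ge0}2^{-d/2}\le\frac14T_ip_{T_i}.$$

Let $A_i$ be the event that $\kappa_t$ is not constant on $[T_{i-1},T_i]$. It belongs to $\mathcal F_{T_i}$ and implies $\sigma>T_{i-1}$. By the Schwarz inequality,
$$Q(A_i)^2\le e^{T_ip_{T_i}/4}\,C_0e^{-T_ip_{T_i}/2}.$$
Consequently $F=G\setminus\bigcup_{i\ge1}A_i$ has $Q(F)\ge1/(2q)$.

The laws $Q$ and $P^{\alpha(s^*)}$ have the same transitions after time $T_N$. So (8) gives $Q(F)^2\le e^{HT_N}P^{\alpha(s^*)}(F)$. Under $P^{\alpha(s^*)}$ the strategy fails almost surely on $F$. ∎

**THEOREM 3.** *Assume (A1), (A2), (A5) and (A6).*

(i) *If $(p_t)$ is regular and $\sum\sqrt{p_t}/t=\infty$, then every strategy satisfying (7) has $\delta>0$.*

(ii) *For large $n$, $\delta_n\ge\exp(-e^{C\sqrt n})$.*

(iii) *If $\sigma\le\tau$ for a stopping time $\tau$ that satisfies the tail bound in (1), then $\delta\ge e^{-Cn}$.*

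*Proof.* (i) Regularity gives $tp_t\ge\gamma\sqrt t$, so the first condition of Lemma 7 holds for large $T_0$. The second then holds for large $N$, by the condensation test.

(ii) Apply Lemma 7 with $p_t=1/n$, $C_0=1$, $T_0=Mn$ and $N=\lceil\sqrt{500Hn}\,\rceil$, where the integer $M$ depends only on $q$.

(iii) Take $T_0=Mn$ with $e^{-M}\le1/(2q)$, and define $s^*$ and $G$ as in the proof of Lemma 7. The event $F=G\cap\{\tau\le T_0\}$ lies in $\mathcal F_{T_0}$ and has $P^{\alpha(0)}(F)\ge1/(2q)$. By (8), $\delta\ge P^{\alpha(s^*)}(F)\ge(2q)^{-2}e^{-HT_0}$. ∎

**COROLLARY 1.** *Assume (A1)–(A6) and let $(p_t)$ be regular. A strategy with $\delta=0$ satisfying (7) exists if and only if $\sum\sqrt{p_t}/t<\infty$. Moreover, $\gamma\sqrt n\le\log\log(1/\delta_n)\le C\sqrt n$ for large $n$.*

**REMARK 1.** Under the assumptions of Theorem 3, $\delta=0$ excludes exponential tails even if their constants may depend on the parameter. Indeed, (8) gives
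$$P^{\alpha(s)}\{\kappa_{t+1}\ne\kappa_t\}^2\le e^{H(t+1)(s-s')^2}P^{\alpha(s')}\{\sigma>t\}.$$
Exponential bounds at every point of the path are therefore locally uniform, and hence uniform by compactness. Lemma 7 then applies with constant $p_t$.

## 4. Examples

The two models of [8] are the following.

**Model I.** The space $E$ is compact, and $P^{\alpha,v}(x,dy)=\rho(x,y,\alpha,v)\nu(dy)$ for a probability measure $\nu$ and a positive continuous function $\rho$.

**Model II.** Here $E=\mathbb R^d$ and $x_{t+1}=f(x_t,\alpha,v_t)+g(x_t)\xi_t$. The functions $f$, $g$, $g^{-1}$ are bounded and continuous, and the $\xi_t$ are independent standard Gaussian vectors.

Both satisfy (A1)–(A3), with $\psi=1$ and $\psi=1+|x|^2$ respectively. Condition (A4) is discussed in [8, Theorems 8 and 9] and is assumed in this section. In both models (A5) holds with a single measure on all of $E$. This Doeblin condition yields the standard total variation bounds
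$$\|(P^{\alpha,u})^t(x,\cdot)-\pi_\alpha^u\|\le Ce^{-\gamma t},\qquad
\|\pi_\alpha^u-\pi_{\alpha'}^{u'}\|\le C\sup_x\|P^{\alpha,u}(x,\cdot)-P^{\alpha',u'}(x,\cdot)\|, \tag{9}$$
uniformly over the control functions.

Suppose now that $\mathbb A$ is a convex subset of a Euclidean space and that $\rho$, respectively $f$, is uniformly Lipschitz in $\alpha$. Then (8) holds along every polygonal path. By (9) the functions $J(\cdot,u)$ have a common Lipschitz constant, and so does $\lambda=\inf_{u\in\mathcal A_c}J(\cdot,u)$. Put
$$\varepsilon^*=\inf_u\max_\alpha\,(J(\alpha,u)-\lambda(\alpha)),$$
where $u$ ranges over all control functions. If $\varepsilon>\varepsilon^*$, one control function serves for all $\alpha$ and no adaptation is needed. If $\varepsilon<\varepsilon^*$, a path through a sufficiently fine finite net of $\mathbb A$ satisfies (A6), and Corollary 1 applies.

**PROPOSITION 1.** *In Model II under (A4), Theorems 1 and 2 hold with strategies that use no randomization. If $U$ is a convex subset of a Euclidean space, all the control functions used can be taken in $\mathcal A_c$.*

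*Proof.* Fix $k$, and fix $m$ as in Lemma 5(ii). Divide $[0,1)$ into intervals of lengths $\zeta_{k1},\dots,\zeta_{kr}$. Let $\iota(x)$ be the number of the interval that contains the fractional part of $Nx^{(1)}$, where $x^{(1)}$ is the first coordinate of $x$. Put $w^N(x)=u_{\iota(x)}(x)$.

Start the process from a standard Gaussian law. Let $Y$ be the one-step cost or one of the $Y^j$. Under $w^N$, the expectation of $Y_t$ is a finite sum, over label sequences $(j_i)$, of integrals of $\prod_i1_{\{\iota(x_i)=j_i\}}$ against integrable functions that do not depend on $N$. By Scheffé's lemma these functions are continuous in $\alpha$ in the $L^1$ norm, so they form a compact set. As $N\to\infty$ the products converge weak* in $L^\infty$ to $\prod_i\zeta_{kj_i}$. Hence the expectation converges to its value under $w_k$, uniformly in $\alpha$. By (9) the same is true of the stationary means.

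For large $N$ it follows that $J(\alpha,w^N)\le J_k+\varepsilon/3$, and that the stationary means of the $Y^j$ are within $\varepsilon/24$ of the $J_j$. Take these means as $z^k(\alpha)$. Then (4) holds with $w^N$ in place of $w_k$, and Lemma 3 gives the bound of Lemma 5(ii). The construction of the strategy uses nothing else.

If $U$ is convex, make $w^N$ continuous by interpolating in slabs of width $N^{-2}$ around its discontinuities. The transition densities are dominated by one integrable function. So the probability of visiting the slabs before a given time tends to zero uniformly in $\alpha$, and the limits are unchanged. ∎

**REMARK 2.** In general, randomization of the final control is necessary for $\delta=0$. Let $E=U=\{0,1\}$, $c(x,v)=x$ and $\mathbb A=[1/4,3/4]$. Let the next state be 1 with probability $1/2$ if $v=0$, and with probability $\alpha$ if $v=1$.

For $\varepsilon<1/10$, the only nonrandomized function that is $\varepsilon$-optimal at $\alpha=3/4$ is $u\equiv0$. Transitions under it do not depend on $\alpha$. A strategy that settles at $u\equiv0$ with positive probability for $\alpha=3/4$ therefore does so for $\alpha=1/4$ as well, and there it fails.

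## 5. Adaptive control with estimation

Consider Model I with $\mathbb A$ a compact convex subset of a Euclidean space. Assume that the transition density $\rho$ is defined for $\alpha$ in a neighbourhood of $\mathbb A$, and has first and second derivatives in $\alpha$ that are continuous in all variables. Put
$$i_\alpha(x,v)=\int\nabla\log\rho\,(\nabla\log\rho)^{\top}\rho\,d\nu,\qquad I_u(\alpha)=\iint i_\alpha(x,v)\,u(dv\mid x)\,\pi_\alpha^u(dx).$$
Call $u$ *identifying* if $I_u$ is positive definite on $\mathbb A$ and, for $\alpha\ne\beta$, the measures $P^{\alpha,v}(x,\cdot)$ and $P^{\beta,v}(x,\cdot)$ differ on a set of positive $u(dv\mid x)\nu(dx)$-measure.

**(A7)** The above smoothness conditions hold, and there is an identifying control function $u^0$.

Let $d_u(\alpha,\beta)$ be the infimum of the lengths $\int(\dot\phi^\top I_u(\phi)\dot\phi)^{1/2}$ of Lipschitz paths $\phi$ from $\alpha$ to $\beta$ in $\mathbb A$. Define
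$$\mathbb B(u,\varepsilon)=\{\beta:J(\beta,u)>\lambda(\beta)+\varepsilon\},\qquad D(\varepsilon)=\inf_\alpha\sup_ud_u(\alpha,\mathbb B(u,\varepsilon)),$$
where the distance to the empty set is $\infty$. The function $D$ is nondecreasing.

**LEMMA 8.** *Assume (A7). For $\eta>0$ there are identifying functions $w_1,\dots,w_r$ such that every control function $u$ can be assigned an index $k$ with*
$$|J(\cdot,u)-J(\cdot,w_k)|\le\eta,\qquad I_u\le(1+\eta)^2I_{w_k}\quad\text{on }\mathbb A.$$
*The assignment is Borel along every Borel family of control functions.*

*Proof.* By (9) the pairs $(J(\cdot,u),I_u)$ are bounded and equicontinuous, and so form a totally bounded set. The densities of all the $\pi_\alpha^u$ lie between $\min\rho$ and $\max\rho$. By (9), passing from $u$ to $w=(1-\zeta)u+\zeta u^0$ changes the density by at most $C\zeta$. Hence $w$ is identifying, and
$$|J(\cdot,w)-J(\cdot,u)|\le C\zeta,\qquad I_w\ge(1-C\zeta)I_u+\gamma\zeta\,\mathrm{Id}.$$
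Fix a small $\zeta$, and apply this to the members of a finite net of mesh much smaller than $\zeta$. Assign to $u$ the first member of the net that is nearest to it. ∎

**LEMMA 9.** *Assume (A7). Let $w$ be identifying, and let $\hat\alpha$ be a Borel maximum likelihood estimator from $\ell$ steps under $w$. For $\eta>0$ there are $C$ and $y_0>0$ such that, for all $\alpha$ and $x$,*
$$P_x^{\alpha,w}\{d_w(\hat\alpha,\alpha)\ge y\}\le C\exp(-(1-\eta)\ell y^2/2),\qquad0<y\le y_0 .$$

*Proof.* Let $\mathcal L(\beta)$ be the log-likelihood divided by $\ell$, let $I=I_w(\alpha)$, and fix a small $\zeta>0$. Apply Lemma 3 on a finite net of values of $\beta$. Outside an event of probability $Ce^{-\gamma\ell}$, the function $\mathcal L$ and its Hessian are then uniformly as close as desired to their stationary means.

The mean of $\mathcal L$ is jointly continuous in $(\alpha,\beta)$ and has its unique maximum at $\beta=\alpha$. The mean of the Hessian at that point is $-I$. So, outside such an event, $\hat\alpha$ lies in a small ball about $\alpha$ on which $\nabla^2\mathcal L\le-(1-\zeta)I$ and $I_w\le(1+\zeta)^2I$. Convexity of $\mathbb A$ gives $\nabla\mathcal L(\hat\alpha)\cdot(\hat\alpha-\alpha)\ge0$. Therefore
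$$d_w(\hat\alpha,\alpha)\le\frac{1+\zeta}{1-\zeta}\,|I^{-1/2}\nabla\mathcal L(\alpha)| .$$

For a unit vector $e$, the variable $S=\ell\,e^\top I^{-1/2}\nabla\mathcal L(\alpha)$ is a sum of bounded martingale differences. By Lemma 3, the sum $W$ of their conditional variances is at most $(1+\zeta)\ell$ outside an event of probability $Ce^{-\gamma\ell}$. Freedman's inequality [9] gives
$$P\{S\ge\ell z,\ W\le(1+\zeta)\ell\}\le\exp\Big(-\frac{\ell z^2}{2(1+\zeta)+Cz}\Big).$$
Apply this to a finite set of vectors $e$ with $\max_ee\cdot a\ge(1-\zeta)|a|$ for all $a$. Taking $\zeta$, and then $y_0$, small proves the lemma. ∎

**THEOREM 4.** *In Model I assume (A7). If $D$ is continuous at $\varepsilon$ and $0<D(\varepsilon)<\infty$, then*
$$\lim_{n\to\infty}\frac{\log\log(1/\delta_n)}{\sqrt n}=\frac{D(\varepsilon)}{\sqrt2}.$$

*Proof.* Fix a small $\eta>0$ and the functions $w_k$ of Lemma 8, and write $d_k=d_{w_k}$. These metrics are all equivalent to the Euclidean one. Constants may depend on $\eta$, but not on $n$.

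STEP I. *Construction of a strategy.* Define margins $\theta_k(\alpha)=d_k(\alpha,\mathbb B(w_k,\varepsilon))$. They are finite because $D(\varepsilon)<\infty$, and $\theta_k$ is 1-Lipschitz for $d_k$. If $\theta_k(\alpha)>0$, then $w_k$ is $\varepsilon$-optimal at $\alpha$. By Lemma 8,
$$\max_k\theta_k(\alpha)\ge D':=D(\varepsilon-\eta)/(1+\eta).$$

Let $(\omega_l)_{0\le l\le L}$ be the probability vector proportional to $e^{-hl}$, with mean $\mu$ and variance $\varsigma^2$. As $L\to\infty$, $\varsigma^2\to e^{-h}/(1-e^{-h})^2$. So one can fix a small $h$, and then a large $L$, with
$$h^2\varsigma^2(1-e^{-h(L+1)})>1-\eta .$$
Let stage $j\ge1$ have length $\ell_j=\lceil ne^{h(j-L)}/(2L)\rceil$, and let $t_j$ be its end. For large $n$ we have $t_L\le n$ and
$$h^2\varsigma^2\,\ell_{j-l}\ge(1-\eta)\,\omega_lt_j\qquad(j>L,\ 0\le l\le L). \tag{10}$$

In each stage one of the $w_k$ is used, and $\hat\alpha_j$ is the maximum likelihood estimator from stage $j$ alone. The numbers $\chi_l=\varsigma^{-2}\sum_{i\le l}\omega_i(\mu-i)$ are nonnegative and sum to 1, and $\chi_L=0$. For $j\ge L$ put
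$$Z_j(k)=\sum_{l<L}\chi_l\,\theta_k(\hat\alpha_{j-l}).$$
Then $Z_j(k)-Z_{j-1}(k)=\varsigma^{-2}\sum_{l\le L}\omega_l(\mu-l)\theta_k(\hat\alpha_{j-l})$. Since $\sum_l\omega_l(\mu-l)=0$, the Schwarz inequality gives
$$\varsigma^2\,|Z_j(k)-Z_{j-1}(k)|^2\le\sum_{l\le L}\omega_l\,d_k(\hat\alpha_{j-l},\alpha)^2. \tag{11}$$

Put
$$y=(1+4\eta)h\sqrt{2/n},\qquad B_j=D'-4\eta-jy,\qquad N=\lfloor(D'-5\eta)/y\rfloor .$$
Use $w_1$ in the first $L$ stages. There is an alarm at stage $j>L$ if $Z_j(k)\le B_j$ for the index $k$ in use. At the end of stage $L$, and of every stage with an alarm, select an index that maximizes $Z_j(\cdot)$. No change is made after time $t_N$.

STEP II. *The strategy satisfies (1) and rarely fails.* Let $y_0$ be as in Lemma 9 for all the $w_k$. Call stage $j$ accurate if $\max_kd_k(\hat\alpha_j,\alpha)\le\min(\eta,y_0)$. It is inaccurate with probability at most $Ce^{-\gamma\ell_j}$.

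An index selected after $L$ accurate stages has $\theta_k(\alpha)\ge D'-2\eta$. Such an index causes no alarm at the end of any run of $L$ accurate stages. In particular,
$$P^\alpha\{\sigma>n\}\le\sum_jCe^{-\gamma\ell_j}\le Ce^{-\gamma n}. \tag{12}$$

Suppose there is an alarm at stage $j$, although all stages $i$ with $j-2L<i\le j$ are accurate. By the preceding paragraph, the index $k$ in use was selected before the end of stage $j-L$. So it was used in stages $j-L,\dots,j$, and there was no alarm at stage $j-1$. Hence $Z_{j-1}(k)-Z_j(k)>y$.

Let $k_i$ be the index used in stage $i$, and put $\Delta_i=\min(d_{k_i}(\hat\alpha_i,\alpha),y_0)$. By (10) and (11),
$$\sum_{l\le L}\ell_{j-l}\Delta_{j-l}^2/2\ge(1-\eta)(1+4\eta)^2\,t_j/n .$$
By Lemma 9, the conditional expectation of $\exp((1-2\eta)\ell_i\Delta_i^2/2)$ given the preceding stages is bounded. Successive conditioning and Chebyshev's inequality bound the probability of the last display by $Ce^{-(1+\eta)t_j/n}$. An inaccuracy in the last $2L$ stages has probability at most $Ce^{-\gamma t_j}$. Summing over the stages with $t_j>t$ gives
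$$P^\alpha\{\sigma>t\}\le Ce^{-(1+\eta)t/n},\qquad t\ge n .$$
This implies (1) for $t\ge Mn$, with a constant $M$. For $n\le t\le Mn$ and large $n$, (1) follows from (12).

If the last $L$ stages are accurate, the final index has $Z_N(k)>\eta$, and so $\theta_k(\alpha)>0$. Thus $\delta_n\le C\exp(-\gamma e^{hN})$, and
$$\liminf_{n\to\infty}\frac{\log\log(1/\delta_n)}{\sqrt n}\ge\frac{D'-5\eta}{(1+4\eta)\sqrt2}. \tag{13}$$

STEP III. *A slowly moving parameter.* Put $R=(1+\eta)(D(\varepsilon+\eta)+\eta)$. By the definition of $D$ and Lemma 8, there are a point $\alpha^*$ and Lipschitz paths $\phi_k:[0,R]\to\mathbb A$ starting at $\alpha^*$ such that, for every $u$ assigned to $k$,
$$\dot\phi_k^\top I_u(\phi_k)\dot\phi_k\le1\ \text{ a.e.},\qquad\phi_k(R)\in\mathbb B(u,\varepsilon). \tag{14}$$
Extend the paths to $\mathbb R$ by constants.

Take any strategy satisfying (1), and let $T_i=(M+i)n$ for $i\ge0$. For some $k$, the event $G$ that $u_{\kappa_{T_0}}$ is assigned to $k$ has $P^{\alpha^*}(G)\ge1/r$. Write $\phi=\phi_k$, and put
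$$a=\frac{\sqrt{2/n}}{1+2\eta},\qquad S=T_0/\xi .$$
The integer $M$ and the number $\xi\in(0,1)$ are chosen below, independently of $n$ and of the strategy. Let $Q$ be the law under which the transition at time $t$ is governed by $\alpha_t=\phi(a\log((t+1)/S))$. Then $Q(G)\ge1/r$.

Fix $T=T_i$ with $i\ge1$, and put $\beta=\phi(a\log(T/S)-a)$. Let $\Lambda_t$ be the density of $Q$ with respect to $P^\beta$ on $\mathcal F_t$, and let $\tau$ be the time of the first change of index after $T_0$. We claim that, for large $n$,
$$E^\beta[\Lambda_{\tau\wedge T}^{1+\eta};\,G]\le\exp\big(\eta(1+\eta)^2a^2T/2\big). \tag{15}$$

For $T\le S$ the density is 1, so let $T>S$. Then $\xi T>T_0$. Since $\Lambda^{1+\eta}$ is a submartingale, it suffices to prove (15) with $\Lambda_T$ in place of $\Lambda_{\tau\wedge T}$, for the strategy that keeps $u=u_{\kappa_{T_0}}$ after $T_0$.

Put $z_t=1+\log((t+1)/T)$ and $\Delta_t=\alpha_t-\beta$. Then $|\Delta_t|\le Ca|z_t|$, and
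$$\frac1T\sum_{t<T}z_t^2\to\int_0^1(1+\log s)^2ds=1 .$$
By Taylor's formula, the conditional $(1+\eta)$-th moment of a one-step likelihood ratio is at most $\exp(C|\Delta_t|^2)$. So the steps $t<\xi T$ contribute at most $Ca^2\sum_{t<\xi T}z_t^2$ to the logarithm of the moment. This is an arbitrarily small multiple of $a^2T$ if $\xi$ is small.

Divide the remaining steps into blocks of at most $m$ steps, all but the last of length $m$. On these steps $z_t$ is bounded. The likelihood ratio of a block has conditional mean 1 and equals $1+\sum_t\Delta_t\cdot\nabla\log\rho+O(a^2)$, where the scores are taken at $\beta$ and are orthogonal. Its conditional $(1+\eta)$-th moment is therefore
$$1+\frac{\eta(1+\eta)}2\sum_t\Delta_t^\top E[i_\beta(x_t,v_t)]\,\Delta_t+O(a^3),$$
where the expectation is conditional on the start of the block.

By (9), replacing $E[i_\beta(x_t,v_t)]$ by $I_u(\beta)$ changes the sum by at most $C_\xi a^2$, with $C_\xi$ independent of $m$. By (14) and the equicontinuity of the $I_u$,
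$$\Delta_t^\top I_u(\beta)\Delta_t\le a^2z_t^2+o(a^2).$$
These estimates are uniform in $T$, in $u$ and in the initial state of the block. Hence the blocks contribute at most
$$\frac{\eta(1+\eta)}2\,a^2T\,\big(1+C_\xi/m+o(1)\big).$$
Choosing $\xi$ small, then $m$ large, and then $n$ large proves (15).

Let $A_i=G\cap\{T_{i-1}<\tau\le T_i\}$. By (1), $P^\beta(A_i)\le e^{1-T/n}$. Hölder's inequality and (15) give
$$\frac{1+\eta}\eta\log Q(A_i)\le\frac{(1+\eta)^2a^2T}2+1-\frac Tn=1-\Big(1-\frac{(1+\eta)^2}{(1+2\eta)^2}\Big)(M+i).$$
Choose $M$ so that $\sum_iQ(A_i)\le1/(2r)$. Then $F=G\cap\{\tau=\infty\}$ has $Q(F)\ge1/(2r)$.

From time $Se^{R/a}$ on, $\alpha_t=\phi(R)$. The one-step likelihood ratios are bounded, so
$$P^{\phi(R)}(F)\ge(2r)^{-1}\exp(-CSe^{R/a}).$$
By (14), the strategy fails almost surely on $F$ under $P^{\phi(R)}$. Therefore
$$\limsup_{n\to\infty}\frac{\log\log(1/\delta_n)}{\sqrt n}\le\frac{(1+2\eta)R}{\sqrt2}. \tag{16}$$
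Letting $\eta\to0$ in (13) and (16) completes the proof. ∎

**COROLLARY 2.** *In Model I under (A4) and (A7), the conclusion of Theorem 4 holds for all but countably many $\varepsilon\in(0,\varepsilon^*)$.*

*Proof.* For $\varepsilon<\varepsilon^*$ every set $\mathbb B(u,\varepsilon)$ is nonempty, and the $d_u$ are uniformly bounded. So $D(\varepsilon)<\infty$.

By (A4) and Lemma 8, there are finitely many identifying functions such that at each $\alpha$ one of them is $\varepsilon/2$-optimal. Since $J(\cdot,u)-\lambda$ is uniformly Lipschitz, $D(\varepsilon)>0$. Finally, the monotone function $D$ has only countably many discontinuities. ∎
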